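\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\Zz}{{\mathbb Z}}
\newcommand{\cc}{{\mathcal C}}
\newcommand{\cF}{{\mathbf c}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Asymptotically optimal codebooks over roots of unity\\ for every large length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yan, Wu and Zhao constructed $((p_{\min}+1)Q^2,Q^2)$ codebooks with maximum correlation $1/Q$ from the standard basis and vectors of $Q$-th roots of unity, where $p_{\min}$ is the least prime factor of $Q$. We give two constructions with the same length, alphabet and correlation. They replace $p_{\min}$ by $Q^{19/20-\eps}$ for almost all $Q$, and by $Q^{19/30-\eps}$ for every large $Q$. The second one works for every large length $K$: for $R\le K^{19/60-\eps}$ it gives $RK$ normalised vectors of roots of unity with correlation at most $(1-\frac1{35R})/\sqrt K$. By the Welch bound, only the constant $35$ in this correlation can be improved.

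{\bf Keywords}: codebook, asymptotic optimality, Welch bound, roots of unity, primes in short intervals.
\end{abstract}

\section{Introduction}

An $(N,K)$ codebook $\cc$ consists of $N$ unit vectors $\cF_0,\dots,\cF_{N-1}$ in $\mathbb C^K$. Its alphabet is the set of their entries, and its maximum correlation is
\[
I_{\max}(\cc)=\max_{m\ne n}|\cF_m\cF_n^H|.
\]
In code division multiple access one wants many codewords, a small correlation and a simple alphabet. We call a vector in $\mathbb C^K$ a \emph{$Q$-phase vector} if each entry is $K^{-1/2}$ times a $Q$-th root of unity.

Welch \cite{Welch} proved a lower bound $I_W$ on $I_{\max}(\cc)$, and a family of codebooks is asymptotically optimal if $I_{\max}(\cc)/I_W\to1$. Such families have been obtained from almost difference sets \cite{DF} and from character sums over finite fields \cite{Heng,LWCC}, recently with particular attention to the alphabet \cite{HWL}. Their lengths are tied to prime powers.

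Wang, Yan, Wu and Zhao \cite{WYWZ} treated every square length $Q^2$, starting from the generalised bent functions of \cite{KSW}. To state their result, let $\rho(Q)$ be the largest integer $R$ for which there are $RQ^2$ $Q$-phase vectors of length $Q^2$ with pairwise correlations at most $1/Q$. For $1\le R\le\rho(Q)$, adjoining the standard basis gives an $((R+1)Q^2,Q^2)$ codebook $\cc$ with
\begin{equation}\label{eq:ratio}
I_{\max}(\cc)=\frac1Q,\qquad \frac{I_{\max}(\cc)}{I_W}\le\sqrt{1+\frac1R}.
\end{equation}
The main theorem of \cite{WYWZ} (Theorem 3.1 there) gives $\rho(Q)\ge p_{\min}$, the least prime factor of $Q$. This is $2$ for even $Q$ and at most $Q^{1/2}$ for composite $Q$, and the resulting codebooks are asymptotically optimal only when $p_{\min}\to\infty$.

Other codebooks with $I_{\max}=1/\sqrt K$ come from mutually unbiased bases. Tensor products of the complete sets of \cite{WF} give $q_{\min}^2+1$ bases in dimension $Q^2$, where $q_{\min}$ is the least prime power in the factorisation of $Q$ \cite{KR}. This is best possible when $Q$ is a prime power, but it gives only five bases when $Q\equiv2\pmod4$. The closest earlier work for general $Q$ is that of Wocjan and Beth \cite{WB}. After a change of basis, their construction shows that $\rho(Q)\ge w+1$ if there are $w$ mutually orthogonal Latin squares of order $Q$. Thus $\rho(Q)\ge Q^{1/14.8}$ for large $Q$ by \cite{Beth}, an exponent slightly refined in \cite{Lu}. More bases in special dimensions were recently found in \cite{CT}.

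The problem changes if either requirement is relaxed. If a factor $1+o(1)$ in the correlation is allowed, one can approximate a construction from a nearby prime dimension; see \cite{KRSW} for results of this kind. If the alphabet is unrestricted, the solution of Zauner's conjecture announced by Radchenko and Wheeler (see the account in \cite{Var}) gives $K^2$ vectors with correlation $1/\sqrt{K+1}$ for every $K$. Neither result gives a lower bound on $\rho(Q)$.

Our aim is to remove the dependence on the factorisation of $Q$ while keeping both the alphabet and the exact correlation of \cite{WYWZ}. For each $\eps>0$ we prove that
\[
\rho(Q)\ge Q^{19/20-\eps}\ \text{ for almost all }Q,\qquad
\rho(Q)\ge Q^{19/30-\eps}\ \text{ for every large }Q.
\]
Since $19/30>1/2$, the second bound improves on \cite{WYWZ} by a power of $Q$ for every large composite $Q$. It also exceeds the tensor product bound, except on the density zero set of $Q$ with $q_{\min}^2\ge Q^{19/30-\eps}$. We deduce it from a theorem for arbitrary lengths $K$. The correlation in that theorem is smaller than $1/\sqrt{K+1}$, and its distance from $1/\sqrt K$ is within a constant factor of the largest that the Welch bound permits. Table \ref{tab1} compares the parameters.

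\begin{table}[!htbp]
\caption{\small Codebooks with $I_{\max}\le1/\sqrt K$ built from roots of unity}
\label{tab1}
\centering
\begin{tabular}{|l|l|l|}
\hline
References & Parameters $(N,K)$ & Constraints\\ \hline
\cite{WYWZ} & $((p_{\min}+1)Q^2,Q^2)$ & $Q>1$\\ \hline
\cite{WF,KR} & $((q_{\min}^2+1)Q^2,Q^2)$ & $Q>1$\\ \hline
\cite{WB,Beth} & $((R+1)Q^2,Q^2)$ & $R\le Q^{1/14.8}$, every large $Q$\\ \hline
\cite{CT} & $(q(q+1)^2,q(q+1))$ & $q\equiv3\pmod 4$ a prime power\\ \hline
Theorem \ref{thm2} & $((R+1)Q^2,Q^2)$ & $R\le Q^{19/20-\eps}$, almost all $Q$\\ \hline
Theorem \ref{thm3} & $(RK,K)$ & $R\le K^{19/60-\eps}$, every large $K$\\ \hline
Theorem \ref{thm4} & $((R+1)Q^2,Q^2)$ & $R\le Q^{19/30-\eps}$, every large $Q$\\ \hline
\end{tabular}
\end{table}

Section 2 collects the standard tools. Sections 3 and 4 give the two constructions and compare them with the Welch bound. Section 5 discusses what remains open.

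\section{Preliminaries}

Write $\xi_n=e^{2\pi\sqrt{-1}/n}$, identify $\Zz_n$ with $\{0,\dots,n-1\}$, and let $\mathcal E_K$ be the standard basis of $\mathbb C^K$. Logarithms are natural, and ``almost all'' means all outside a set of natural density zero.

\begin{lem}[\cite{Welch}]\label{welch}
Every $(N,K)$ codebook $\cc$ with $N>K$ satisfies
\[
I_{\max}(\cc)\ge I_W=\sqrt{\frac{N-K}{(N-1)K}}.
\]
In particular $I_W\ge\sqrt{(1-K/N)/K}$.
\end{lem}

The last inequality gives the ratio in \eqref{eq:ratio}. We also need two classical facts on Gauss sums.

\begin{lem}\label{gauss}
Let $p$ be an odd prime, and let $u,v,t$ be integers with $p\nmid u$ and $0\le t<p/2$. Then
\[
\Big|\sum_{x\in\Zz_p}\xi_p^{ux^2+vx}\Big|=\sqrt p,\qquad
\Big|\sum_{x=1}^{t}\xi_p^{ux^2}\Big|\le\sqrt p\,(1+\log p).
\]
\end{lem}

\begin{proof}
The first formula is Gauss's. For the second, write
\[
\sum_{x=1}^{t}\xi_p^{ux^2}=\frac1p\sum_{|v|<p/2}\Big(\sum_{x\in\Zz_p}\xi_p^{ux^2+vx}\Big)\Big(\sum_{y=1}^t\xi_p^{-vy}\Big).
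\]
The last factor has modulus at most $p/2$ for $v=0$ and at most $p/(2|v|)$ otherwise. The total is therefore at most $\sqrt p\,(\frac32+\log\frac p2)$ in modulus.
\end{proof}

The only deep results we use concern primes in short intervals.

\begin{lem}\label{primes}
\begin{enumerate}[(1)]
\item {\rm (Baker, Harman and Pintz \cite{BHP})} For every large $x$, the interval $[x-x^{0.525},x]$ contains a prime.
\item {\rm (Jia \cite{Jia}; see also \cite[Theorem 1.1]{Li})} Fix $\eps>0$. For all but $O(X/\log^2X)$ integers $n\in[X,2X]$, the interval $[n,n+n^{1/20+\eps}]$ contains a prime.
\end{enumerate}
\end{lem}

The next lemma is a form of the usual randomised rounding argument.

\begin{lem}\label{round}
Let $Q\ge3$ and $\bz_1,\dots,\bz_N\in\mathbb C^K$. Suppose that in each $\bz_n$ the first $K-g$ entries have modulus $1$ and the last $g$ entries are $0$. Put $V=20K/Q^2+g$ and $\lambda=\log(4N^2)$. Then there are $\bw_1,\dots,\bw_N\in\mathbb C^K$, all of whose entries are $Q$-th roots of unity, such that
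\[
|\bw_m\bw_n^H|\le|\bz_m\bz_n^H|+2\sqrt{V\lambda}+2\lambda\qquad(m\ne n).
\]
\end{lem}

\begin{proof}
The convex hull of the $Q$-th roots of unity contains the disc of radius $\kappa=\cos(\pi/Q)$ about $0$. Hence we can choose independent random $Q$-th roots of unity $\bw_n(k)$ with means $\kappa\bz_n(k)$.

Fix $m\ne n$. The variables
\[
Y_k=\bw_m(k)\overline{\bw_n(k)}-\kappa^2\bz_m(k)\overline{\bz_n(k)}\qquad(1\le k\le K)
\]
are independent, have mean zero and satisfy $|Y_k|\le2$. For $k\le K-g$ we have $\mathbb E|Y_k|^2=1-\kappa^4\le2\sin^2(\pi/Q)\le20/Q^2$, and for the other $k$ we have $\mathbb E|Y_k|^2=1$. Bernstein's inequality \cite[Chapter 2]{BLM} gives
\[
\Pr\Big(\Big|\sum_k\operatorname{Re}Y_k\Big|\ge\tau\Big)\le2\exp\Big(-\frac{\tau^2}{2V+4\tau/3}\Big),
\]
and likewise for the imaginary parts. For $\tau=\sqrt{2V\lambda}+4\lambda/3$ the right side is at most $2e^{-\lambda}$. Since $4\binom N2e^{-\lambda}<1/2$, with probability greater than $1/2$ all pairs satisfy
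\[
|\bw_m\bw_n^H-\kappa^2\bz_m\bz_n^H|\le\sqrt2\,\tau\le2\sqrt{V\lambda}+2\lambda.\qedhere
\]
\end{proof}

\section{The first construction: explicit codebooks of square length}

The codewords of \cite{WYWZ} have entries $Q^{-1}\xi_Q^{j\Omega(i)+u\sigma(i)}$, where $\sigma$ is a permutation of $\Zz_Q$. Their correlation is small because any two of the functions $\Omega$ agree in at most one point. The same mechanism underlies \cite{WB} and the Kirkman frames of \cite{JMF}.

The $p^2$ affine functions modulo a prime $p=Q+d$ have this property, but they take $d$ values too many. If we forbid $d$ random values at each of $Q$ points, the expected proportion of surviving functions is $(1-d/p)^Q$, which decays exponentially in $d$. The following lemma loses only a factor of order $d$. It avoids incidences modulo $p$ by confining coordinates to intervals, a device familiar from work on incidence-free sets \cite{MW,DSV}. The additional point here is that values must be omitted at \emph{every} point of the domain.

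\begin{lem}\label{code}
Let $p$ be an odd prime and $d$ an integer with $1\le d\le p/4$. Put
\[
A=\Big\lfloor\frac p{4d}\Big\rfloor,\qquad B=\Big\lceil\frac p4\Big\rceil.
\]
There are functions $\Omega_{a,b}:\Zz_p\to\{0,1,\dots,p-d-1\}$, for $0\le a<A$ and $0\le b<B$, such that
\begin{enumerate}[(1)]
\item $\Omega_{a,b}$ and $\Omega_{a',b'}$ agree at exactly one point if $a\ne a'$;
\item $\Omega_{a,b}$ and $\Omega_{a,b'}$ agree nowhere if $b\ne b'$.
\end{enumerate}
\end{lem}

\begin{proof}
The closed interval with centre $p/2$ and radius $p/(8d)$ contains at least $A$ integers. Let $\alpha_0,\dots,\alpha_{A-1}$ be the first $A$ of them. They are distinct and nonzero modulo $p$. Define
\[
f_{a,b}(i)=\alpha_a^{-1}(i-b)\in\Zz_p\qquad(i\in\Zz_p).
\]
These affine functions satisfy (1) and (2).

Let $D_0$ and $D_1$ be the sets of even and of odd integers in $(-d,d]$. Each has $d$ elements, and these are distinct modulo $p$. Fix $i\in\Zz_p$, and let $S_i$ be the set of all the values $f_{a,b}(i)$. We claim that $S_i$ cannot meet both $D_0$ and $D_1$ modulo $p$. If it did, there would be $x\in D_0$, $x'\in D_1$ and indices $a,b,a',b'$ with
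\[
\alpha_ax+b\equiv i\equiv\alpha_{a'}x'+b'\pmod p.
\]
On the other hand, as real numbers,
\[
\alpha_ax+b-\alpha_{a'}x'-b'=\frac p2(x-x')+\Delta,\qquad
|\Delta|\le\frac p{8d}(|x|+|x'|)+|b-b'|<\frac p2.
\]
Since $x-x'$ is odd, $\frac p2(x-x')$ is at distance $p/2$ from $p\Zz$. So the left side is not a multiple of $p$, and the claim follows.

Consequently $|S_i|\le p-d$ for every $i$. Number the elements of $S_i$ in increasing order, starting from $0$, and let $\Omega_{a,b}(i)$ be the number given to $f_{a,b}(i)$. This does not change which functions agree at $i$.
\end{proof}

\begin{thm}\label{thm1}
Let $Q=p-d$, where $p,d,A,B$ and $\Omega_{a,b}$ are as in Lemma \ref{code}. For $0\le a<A$, $0\le b<B$ and $u\in\Zz_Q$, define the $Q$-phase vector
\[
\cF_{a,b,u}=\frac1Q\left(\xi_Q^{\,j\Omega_{a,b}(i)+ui}\right)_{0\le i,j<Q}.
\]
These vectors and $\mathcal E_{Q^2}$ form an $(ABQ+Q^2,Q^2)$ codebook $\cc$ with $I_{\max}(\cc)=1/Q$.
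\end{thm}

\begin{proof}
Distinct members of $\mathcal E_{Q^2}$ are orthogonal, and each has correlation exactly $1/Q$ with each $\cF_{a,b,u}$. As the functions $\Omega_{a,b}$ take values in $\{0,\dots,Q-1\}$, summation over $j$ gives
\[
\cF_{a,b,u}\cF_{a',b',u'}^H=\frac1Q\sum_{\substack{0\le i<Q\\ \Omega_{a,b}(i)=\Omega_{a',b'}(i)}}\xi_Q^{(u-u')i}.
\]
If $(a,b)\ne(a',b')$, the sum has at most one term by Lemma \ref{code}. If $(a,b)=(a',b')$ and $u\ne u'$, it runs over all of $\Zz_Q$ and vanishes. In particular the codewords are distinct, and $I_{\max}(\cc)=1/Q$.
\end{proof}

We now compare these codebooks with the Welch bound.

\begin{thm}\label{thm2}
Let $Q$ be large, let $p$ be the least prime greater than $Q$, and put $d=p-Q$. The codebook $\cc$ of Theorem \ref{thm1} satisfies
\[
N\ge Q^2+\frac{Q^3}{32d},\qquad \frac{I_{\max}(\cc)}{I_W}\le1+\frac{16d}Q=1+O(Q^{-0.475}).
\]
Thus it is asymptotically optimal as $Q\to\infty$ through all integers. Moreover, for each $\eps>0$, we have $\rho(Q)\ge Q^{19/20-\eps}$ for almost all $Q$.
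\end{thm}

\begin{proof}
Lemma \ref{primes}(1) gives $d=O(Q^{0.525})$, so $d\le p/4$. Then $A\ge p/(8d)$ and $B\ge p/4$, which proves the bound on $N$ and shows that $\rho(Q)\ge\lfloor Q/(32d)\rfloor$. By Lemma \ref{welch},
\[
\frac{I_{\max}(\cc)}{I_W}\le\sqrt{\frac N{N-Q^2}}\le\sqrt{1+\frac{32d}Q}\le1+\frac{16d}Q.
\]
Finally, Lemma \ref{primes}(2) with $n=Q+1$ shows that $d\le2Q^{1/20+\eps/2}$ for almost all $Q$.
\end{proof}

Table \ref{tab2} gives some examples, with the last two columns rounded. For each of these $Q$, the codebook of \cite{WYWZ} has $N/K=3$ and $I_W/I_{\max}\approx0.8165$.

\begin{table}[!htbp]
\caption{\small Examples of the codebooks in Theorem \ref{thm1}, with $K=Q^2$ and $I_{\max}=1/Q$}
\label{tab2}
\centering
\begin{tabular}{|r|r|r|r|r|r|r|}
\hline
$Q$ & $p$ & $d$ & $A$ & $B$ & $N/K$ & $I_W/I_{\max}$\\ \hline
2310 & 2311 & 1 & 577 & 578 & 145.4 & 0.99655\\ \hline
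30030 & 30047 & 17 & 441 & 7512 & 111.3 & 0.99550\\ \hline
510510 & 510529 & 19 & 6717 & 127633 & 1680.3 & 0.99970\\ \hline
9699690 & 9699713 & 23 & 105431 & 2424929 & 26358.8 & 0.99998\\ \hline
\end{tabular}
\end{table}

\section{The second construction: codebooks of every large length}

The first construction is weakest when $Q$ lies in a long gap between primes. To avoid such gaps we approximate the length by $p^2s$, where $p$ and $s$ are both prime. The freedom to vary $p$ turns a statement about almost all intervals into one about every length.

\begin{lem}\label{twoprimes}
Fix $0<\eps<19/60$. For every large real $T$ there are odd primes $p$ and $s$ with
\[
p\asymp T^{1/3}\log T,\qquad s\asymp\frac{T^{1/3}}{\log^2T},\qquad
T\le p^2s\le T\left(1+T^{-19/60+\eps}\right).
\]
\end{lem}

\begin{proof}
Put $X=T^{1/3}/\log^2T$ and $Y=T^{1/3}\log T$, so that $XY^2=T$. For each prime $p\in[3Y/4,Y]$, the integer $n(p)=\lceil T/p^2\rceil$ lies in $[X,2X]$. On $[3Y/4,Y]$ the derivative of $y\mapsto T/y^2$ is at most $-2X/Y$. Hence a given integer equals $n(p)$ for at most $1+Y/(2X)\le Y/X$ primes $p$. By the prime number theorem there are $\gg Y/\log T$ primes in this range, so $n(p)$ takes $\gg X/\log T$ distinct values.

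By Lemma \ref{primes}(2), at least one of these values is not exceptional. For the corresponding $p$ there is a prime $s$ with $n(p)\le s\le n(p)+(2X)^{1/20+\eps}$. Then $s\asymp X$ and
\[
0\le p^2s-T\le Y^2\left(1+(2X)^{1/20+\eps}\right)\ll TX^{-19/20+\eps}\le T^{1-19/60+\eps/3}\log^2T.
\]
This implies the last assertion for large $T$.
\end{proof}

We combine the functions of Lemma \ref{code} with the quadratic phase bases of length $s$, by a tensor product as in \cite{KR}. The omitted values let us shorten the vectors from length $p^2s$ to about $K$, while their correlation stays close to $1/\sqrt{p^2s}$. This is less than $1/\sqrt K$, and the difference absorbs the error made in passing to the prescribed alphabet.

\begin{thm}\label{thm3}
Fix $0<\eps<19/60$, and let $K$ be a sufficiently large integer in terms of $\eps$. For all integers $R$ and $Q$ with
\[
1\le R\le K^{19/60-\eps},\qquad Q\ge R\log K,
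\]
there is an $(RK,K)$ codebook $\cc$ of $Q$-phase vectors with
\[
I_{\max}(\cc)\le\frac1{\sqrt K}\left(1-\frac1{35R}\right).
\]
\end{thm}

\begin{proof}
All asymptotic estimates below are for $K\to\infty$ and are uniform in $R$ and $Q$.

\emph{Step 1: the parameters.} Put $\eta=1/(33R)$. Apply Lemma \ref{twoprimes} to $T=(1+\eta)^2K$, with $\eps/2$ in place of $\eps$. Since $T^{-19/60+\eps/2}\le K^{-\eps/2}/R$, we obtain odd primes $p\asymp K^{1/3}\log K$ and $s\asymp K^{1/3}/\log^2K$ with
\begin{equation}\label{eq:ps}
(1+\eta)^2K\le p^2s\le(1+\eta)^2K\,\big(1+o(1/R)\big).
\end{equation}
As $19/60<1/3$, both $p/R$ and $s/R$ tend to infinity. In particular $4R\le s$, and $d=\lfloor p/(16R)\rfloor$ satisfies $1\le d\le p/4$. Take $A$, $B$ and $\Omega_{a,b}$ from Lemma \ref{code} for this $p$ and $d$, and note that $A\ge4R$.

Let $M=\lfloor K/s\rfloor$. Write $M=p\ell+\delta t$ with integers $\ell$, $\delta\in\{1,-1\}$ and $0\le t<p/2$. The residues $1^2,\dots,t^2$ are distinct modulo $p$. For $i\in\Zz_p$ put
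\[
\ell_i=\begin{cases}\ell+\delta&\text{if $i\equiv y^2\pmod p$ for some $1\le y\le t$,}\\ \ell&\text{otherwise.}\end{cases}
\]
Then
\begin{equation}\label{eq:ell}
\sum_{i\in\Zz_p}\ell_i=M,\qquad\Big|\ell_i-\frac K{ps}\Big|\le2.
\end{equation}
By \eqref{eq:ps} we have $K/(ps)\ge p(1-2\eta-o(1/R))$. Since $2/33<1/16$ and $p/R\to\infty$, it follows that
\begin{equation}\label{eq:room}
p-\ell_i\le\Big(\frac2{33}+o(1)\Big)\frac pR+2\le d\qquad(i\in\Zz_p).
\end{equation}

\emph{Step 2: the vectors.} For $0\le a<4R$, $0\le b<B$, $u\in\Zz_p$ and $v\in\Zz_s$, define
\[
\bz_{a,b,u,v}=\left(\xi_{\ell_i}^{\,j\Omega_{a,b}(i)}\,\xi_p^{ui}\,\xi_s^{ax^2+vx}\right)_{i\in\Zz_p,\ 0\le j<\ell_i,\ x\in\Zz_s}.
\]
Each of these vectors has $sM$ entries, all of modulus $1$. The number of index quadruples is $4RBps\ge Rp^2s\ge RK$.

Let $\bz$ and $\bz'$ have distinct indices $(a,b,u,v)$ and $(a',b',u',v')$. By \eqref{eq:room}, the values $\Omega_{a,b}(i)$ lie in $\{0,\dots,\ell_i-1\}$. Summation over $j$ therefore gives
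\[
\bz\bz'^H=\Bigg(\sum_{\substack{i\in\Zz_p\\ \Omega_{a,b}(i)=\Omega_{a',b'}(i)}}\ell_i\,\xi_p^{(u-u')i}\Bigg)\Bigg(\sum_{x\in\Zz_s}\xi_s^{(a-a')x^2+(v-v')x}\Bigg).
\]
There are three cases.

(1) Suppose that $a\ne a'$. The first sum has exactly one term. Since $0<|a-a'|<s$, the second has modulus $\sqrt s$ by Lemma \ref{gauss}. From \eqref{eq:ps} and \eqref{eq:ell},
\begin{equation}\label{eq:main}
|\bz\bz'^H|\le\frac K{p\sqrt s}+2\sqrt s\le\frac{\sqrt K}{1+\eta}+2\sqrt s\le\sqrt K\Big(1-\frac1{34R}\Big)+2\sqrt s.
\end{equation}

(2) Suppose that $a=a'$ and $(b,v)\ne(b',v')$. If $b\ne b'$ the first sum is empty, and if $v\ne v'$ the second vanishes. So $\bz\bz'^H=0$.

(3) Suppose that $(a,b,v)=(a',b',v')$, so that $u\ne u'$. The first sum runs over all of $\Zz_p$, and the constant part $\ell$ of $\ell_i$ contributes nothing to it. By Lemma \ref{gauss},
\[
|\bz\bz'^H|=s\,\Big|\sum_{y=1}^t\xi_p^{(u-u')y^2}\Big|\le s\sqrt p\,(1+\log p)\ll\sqrt{\frac K{\log K}}.
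\]

Hence, for large $K$, the last bound in \eqref{eq:main} holds in all three cases.

\emph{Step 3: the length and the alphabet.} Keep $N=RK$ of the vectors, and append $g=K-sM<s$ zeros to each. Apply Lemma \ref{round}, in which $\lambda=O(\log K)$ and $V\le20K/Q^2+s$. Since $Q\ge R\log K$, $s\ll K^{1/3}$ and $\sqrt K/R\ge K^{11/60}$, we have
\[
2\sqrt s+2\sqrt{V\lambda}+2\lambda\ll\frac{\sqrt K}{R\sqrt{\log K}}+K^{1/6}\sqrt{\log K}=o\Big(\frac{\sqrt K}R\Big).
\]
The resulting vectors of $Q$-th roots of unity therefore satisfy $|\bw_m\bw_n^H|\le\sqrt K\,(1-\frac1{35R})$ for $m\ne n$. In particular they are distinct, and dividing them by $\sqrt K$ gives $\cc$.
\end{proof}

The final theorem compares this construction with the Welch bound and applies it to the setting of \cite{WYWZ}.

\begin{thm}\label{thm4}
\begin{enumerate}[(1)]
\item For $R\ge2$, the codebook $\cc$ of Theorem \ref{thm3} satisfies
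\[
1-\frac1R\le\sqrt K\,I_W\le\sqrt K\,I_{\max}(\cc)\le1-\frac1{35R}.
\]
Thus it is asymptotically optimal as $R\to\infty$. Moreover, no $(RK,K)$ codebook over any alphabet has a value of $1-\sqrt K\,I_{\max}$ more than $35$ times that of $\cc$.
\item Fix $0<\eps<19/30$. For every large integer $Q$ we have $\rho(Q)\ge Q^{19/30-\eps}$. Hence there is an $(N,Q^2)$ codebook $\cc$, consisting of $\mathcal E_{Q^2}$ and $Q$-phase vectors, with
\[
N\ge Q^{2+19/30-\eps},\qquad I_{\max}(\cc)=\frac1Q,\qquad\frac{I_{\max}(\cc)}{I_W}\le1+Q^{-19/30+\eps}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{welch} gives $\sqrt K\,I_W\ge\sqrt{1-1/R}\ge1-1/R$, which proves (1). For (2), take $K=Q^2$ and $R=\lceil Q^{19/30-\eps}\rceil$. When $Q$ is large we have $R\le K^{19/60-\eps/4}$ and $R\log K\le Q$. Theorem \ref{thm3}, with $\eps/4$ in place of $\eps$, shows that $\rho(Q)\ge R$. The remaining assertions follow from \eqref{eq:ratio}.
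\end{proof}

\section{Concluding remarks}

The least prime factor in the main theorem of \cite{WYWZ} can be replaced by $Q^{19/30-\eps}$ for every large $Q$, and by $Q^{19/20-\eps}$ for almost all $Q$, with no change in the length, the alphabet or the correlation. The first construction is explicit. The second uses random choices in its last step, and we have not computed the length from which it applies. If Jia's exponent $1/20$ is replaced by the exponent $2/43$ of the preprint \cite{Li}, the same proofs give $82/129$ and $41/43$ in place of $19/30$ and $19/20$.

Our codebooks are not constructed as unions of orthonormal bases, so we make no claim about the number of mutually unbiased bases. Nor do we determine the order of $\rho(Q)$. The Levenshtein bound \cite{Lev} gives $\rho(Q)\le Q^2$, and equality holds for odd prime powers by \cite{WF}. It would be interesting to know whether $\rho(Q)\ge Q^{1-o(1)}$ for all $Q$.

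\end{document}
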